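# Noise and the Baker-paradigm: The Smoothed Complexity of Independent Set on Geometric Intersection Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned solvers for graph optimization rest on the hope that realistic inputs are easier than worst-case ones. We determine how much easier for maximum independent set of unit balls in $\mathbb R^d$, for fixed $d\ge2$, when the centers receive Gaussian noise of small constant variance. A $(1-\varepsilon)$-approximation can be found in time $2^{\tilde O(\varepsilon^{1-d})}n$. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors. The upper bound removes the bi-criteria relaxation from the NN-Baker framework, which is impossible in the worst case. The lower bound follows from a **threshold theorem for geometric optimization**. Every satisfiable constraint system on the grid can be compiled, with polylogarithmic overhead, into unit balls whose near-maximum independent sets encode near-solutions, even after a random constant fraction of space is rewritten arbitrarily. The lower bound extends to samples from Gaussian mixtures and to planar graphs with randomly deleted vertices. Under a non-uniform hypothesis, it also holds for neural networks trained with unlimited resources.

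## 1 Introduction

Many graph problems that resist approximation in general have approximation schemes on planar and geometric graphs. The shifting technique of Baker [2] and of Hochbaum and Maass [3] cuts the input into cells and solves each cell exactly. For maximum independent set (MIS) of unit balls in $\mathbb R^d$, this takes time $n^{O(\varepsilon^{1-d})}$ [4]. In the worst case the exponent is essentially optimal, by conditional lower bounds of Marx [5] in the plane and of Cáceres, Kisfaludi-Bak and Odak [6] in every dimension.

McCarty, Zhao, Sidiropoulos and Wang [1] proposed two ways around this cost. Their Baker-paradigm lets the chosen balls overlap slightly, so that each cell can be replaced by an image of bounded size. The time becomes linear in $n$ but remains exponential in $1/\varepsilon$. Their NN-Baker framework then hands the image to a neural network, in the hope that a solver adapted to the input distribution avoids the exponential cost.

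This raises two questions that worst-case theory does not answer. Are the overlaps needed on noisy inputs? And can any solver, learned or not, avoid the exponential cost on such inputs? The known reductions apply when noise leaves their graph unchanged. For Gaussian noise this calls for a standard deviation of $O(1/\sqrt{\log n})$, whereas at any fixed noise level a constant fraction of the gadgets break.

**This work.** We answer both questions in the smoothed model of Spielman and Teng [7]. Section 2 shows that overlaps are not needed. At noise level $\sigma$, a true independent set of nearly optimal size can be found in time $(\varepsilon\sigma)^{-O(\varepsilon^{1-d})}n$, with a local network whose size does not depend on $n$. No bound on the density of the points is assumed.

Sections 3 and 4 contain the main result: the exponential cost survives noise of constant strength. The usual heuristic of Imry and Ma (see [8]) shows why thickening the gadgets should not suffice to prove this. A planar wire of width $w$ and length $\ell$ can be cut at a cost of about $w$. Random defects favor one of its two states by about $\sqrt{w\ell}$. A long thin wire is therefore controlled by the noise, yet a tight reduction needs about $1/\varepsilon$ long wires in a square of side about $1/\varepsilon$.

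We hide the transmitted bit from the noise by secret sharing. The bit can then be flipped without touching any defect, so the defects favor neither value. This gives the threshold theorem (Theorem 3.1) and the matching lower bounds (Theorems 4.1 and 4.2).

### 1.1 More on related work

Smoothed approximation algorithms for Euclidean problems appear in [10, 11], and [12] connects smoothing with resource augmentation. Planar MIS is polynomial-time solvable on Bilu–Linial stable instances [14]. The closest hardness results are those of Reichman and Shinkar [13] for randomly percolated general graphs. They use inapproximability gaps or replace edges by complete bipartite graphs. Neither tool is available for planar graphs or for unit balls of bounded density. The Imry–Ma effect was proved for spin systems in [8] and for independent sets of the square lattice in [9].

Our construction borrows several ideas. Redundancy and recursive simulation come from fault-tolerant computation [15, 16]. They have been applied to tilings [17] and to Hamiltonians [18]. Computing on additive shares comes from [19]. Its use against probes is due to Ishai, Sahai and Wagner [20], and constant rates of random probing were treated in [21, 22]. Encoding choices by small offsets of balls follows [5, 23]. In our setting an optimizer sees all the defects and may violate further constraints to profit from them. The new ingredient is an energy inequality that controls this behavior and is preserved from one scale to the next.

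## 2 The Baker-paradigm on smoothed inputs

### 2.1 Preliminaries

Fix $d\ge2$. All unspecified constants depend only on $d$, and $\varepsilon\in(0,1/2]$. For a finite $X\subset\mathbb R^d$, let $\alpha_s(X)$ be the largest size of a subset whose pairwise distances exceed $s$. The problem $d$-MIS asks for a subset attaining $\mathsf{OPT}(X)=\alpha_2(X)$.

**Smoothing.** The set $X^\sigma$ is obtained by adding an independent $\mathcal N(0,\sigma^2I)$ vector to each of the $n$ *base points* of $X$.

**Approximation.** On a random input $\tilde X$, an algorithm is a *$(1-\varepsilon)$-approximation* if it outputs an independent set $I$ with $\mathbf E|I|\ge(1-\varepsilon)\mathbf E\,\mathsf{OPT}(\tilde X)$. An output that is not independent counts as empty. Algorithms access coordinates through their binary digits. For the upper bound we count bucketing points into grid cells as linear time, as [1] does.

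### 2.2 Removing the bi-criteria condition

After smoothing, slightly enlarging the balls costs almost nothing. All proofs are in the Supplement.

**Theorem 2.1.** *There is $c_0>0$ such that for every finite $X$, every $\sigma\in(0,1]$ and $\delta=c_0\varepsilon^3\sigma^2$,*
$$\mathbf E\,\alpha_{2+\delta}(X^\sigma)\ge(1-\varepsilon)\,\mathbf E\,\mathsf{OPT}(X^\sigma).$$

The point is that $\delta$ does not depend on $n$. We can therefore run the Baker-paradigm with enlarged balls in place of shrunken ones.

**Algorithm Smooth-Baker.** Let $\delta=c_0(\varepsilon/2)^3\sigma^2$ and $r=3\lceil2d/\varepsilon\rceil$.

**Step 1: Cells.** Take a grid of side $r$ with a uniformly random integer shift. Discard the points in the outermost layer of half-open unit cubes of each cell.

**Step 2: Local solutions.** Divide each cell into the largest dyadic pixels of diameter at most $\delta/2$. Find a largest family of nonempty pixels whose pairwise distances exceed $2$.

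**Step 3: Output.** Return one input point from each chosen pixel.

**Theorem 2.2.** *For every $X$ and $\sigma\in(0,1]$, Smooth-Baker is a $(1-\varepsilon)$-approximation on $X^\sigma$ and runs in time $(\varepsilon\sigma)^{-O(\varepsilon^{1-d})}n$. Step 2 can be carried out by one ReLU network of size $(\varepsilon\sigma)^{-O(\varepsilon^{1-d})}$, called at most $n$ times.*

## 3 A threshold theorem for $d$-MIS

### 3.1 Tile systems and noise

A *tile system* $\mathcal T$ is a subgraph of the grid on $[L]^d$, where $L\ge2$, with a relation $R_v$ at each vertex $v$. A *labeling* $x$ puts a bit on every edge. It *violates* $v$ if the bits at $v$ do not form a tuple of $R_v$. We write $\mathrm{viol}(x)$ for the number of violated vertices. The system is *satisfiable* if some labeling violates none.

A random set $B$ is *$p$-sparse* if $\Pr[S\subseteq B]\le p^{|S|}$ for every finite $S$. Let $\eta>0$ be the small constant fixed in Section S.3. A point *represents* $z$ if it lies in $z+[-\eta,\eta)^d$.

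A random finite set $\tilde X$ is a *$p$-noisy copy* of $X$ if there is a $p$-sparse set $B$ of unit lattice cubes such that:

- every point of $X$ outside these cubes is represented by a point of $\tilde X$;
- every point of $\tilde X$ outside these cubes represents a point of $X$.

Inside the cubes of $B$, an adversary may choose the points.

**Theorem 3.1 (Threshold theorem).** *There is a constant $p_*>0$ with the following property. From a tile system $\mathcal T$ on $[L]^d$ one can compute in polynomial time a set $X$ and a polynomial-time decoder $I\mapsto x(I)$ from independent sets to labelings. The set $X$ has $O(1)$ points per unit cube and lies in a cube of side $L\,\mathrm{polylog}\,L$.*

*If $\mathcal T$ is satisfiable and $\tilde X$ is a $p_*$-noisy copy of $X$, then with probability at least $1-1/L$, every independent set $I\subseteq\tilde X$ satisfies*
$$\mathrm{viol}(x(I))\le\mathsf{OPT}(\tilde X)-|I|.$$
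*For $d=2$, the intersection graph of $X$ is planar and has maximum degree at most three.*

In particular, every maximum independent set of the damaged instance decodes to an exact solution. We apply the theorem to two noise processes.

**(N1) Perturbation.** Delete each point independently with probability $q_1$. Move each survivor by an independent $\mathcal N(0,\sigma^2I)$ vector. Add a Poisson process of intensity $q_2$ on the bounding box of $X$. Any of the three parameters may be zero.

**(N2) Sampling.** Draw $\lambda|X|$ independent points from the mixture $|X|^{-1}\sum_{z\in X}\mathcal N(z,\sigma^2I)$.

**Lemma 3.2.** *There are constants $q_0,\sigma_0>0$ and $\lambda\in\mathbb N$ such that, for $q_1,q_2\le q_0$ and $\sigma\le\sigma_0$, both processes turn every set $X$ from Theorem 3.1 into a $p_*$-noisy copy.*

### 3.2 Faithful energies

An *energy* $E$ is a real function on labelings. It need not be a sum of local terms. A change from $x$ to $y$ *touches* the endpoints of the edges on which $x$ and $y$ differ.

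Let $D$ be a set of vertices, called *faulty*, and let $K\ge2$ be an integer. The energy is *$(D,K)$-faithful* if the following hold.

**(E1)** Flipping one edge changes $E$ by at most $K$.

**(E2)** If no vertex touched by $x\to y$ is faulty or violated by $y$, then
$$E(y)\le E(x)-\#\{\text{touched vertices violated by }x\}.$$

Geometry supplies a faithful energy with a constant fault rate.

**Lemma 3.3.** *From a tile system on $[L]^d$ one can compute in polynomial time a set $X$ and a polynomial-time map $I\mapsto x_I$. The set $X$ has $O(1)$ points per unit cube and lies in a cube of side $O(L)$. For $d=2$, its intersection graph is planar with maximum degree at most three.*

*For every $p$-noisy copy $\tilde X$ there are a $(Cp)^{1/C}$-sparse set $D$ and a $(D,2)$-faithful energy $E$ such that*
$$\min E\ge-\mathsf{OPT}(\tilde X),\qquad E(x_I)\le-|I|\quad\text{for all independent }I\subseteq\tilde X.$$
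*Here $C$ is a constant.*

### 3.3 Lowering the fault rate

The following transformation turns a tile system into a larger one that simulates it more reliably.

**Construction $\mathrm{Protect}_K(\mathcal T)$.** Set
$$K'=2dK+2d+1,\quad t=K'K+1,\quad m=2t,\quad w=16dt,\quad N=K'(2wm+K)+1.$$
Steps 1–3 build a *block* for a vertex with relation $R$. Sums of bits are taken in $\mathbb F_2$.

**Step 1: Sharing.** Write the tuple of bits at the vertex as $a_1+\dots+a_w$, where the *share* $a_i=(a_{e,i})_e$ has one bit for each incident edge $e$. Choose a polynomial $P$ of degree at most $2d$ with zero set $R$. Grouping monomials gives
$$P(a_1+\dots+a_w)=\sum_S P_S\big((a_i)_{i\in S}\big),$$
where $S$ ranges over the subsets of $[w]$ of size $2d$.

The *sharing network* has a node for each *party* $i\in[w]$ and for each *committee* $S$. Party $i$ holds the *terminal* bits $a_i$. For $i\in S$, a link between $S$ and $i$ carries a vector $a_{S,i}$ and a bit $r_{S,i}$. The checks are:

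- at party $i$: $a_{S,i}=a_i$ for all $S\ni i$, and $\sum_{S\ni i}r_{S,i}=0$;
- at committee $S$: $\sum_{i\in S}r_{S,i}=P_S((a_{S,i})_{i\in S})$.

**Step 2: Repetition.** Take $m$ copies of this network, called *layers*. The copies of one node form a *column*. Join consecutive nodes of each column by a vertical link. Both ends check that this link equals the list of their own terminal and non-vertical link bits. If all checks in a column hold, its $m$ nodes therefore have identical states.

**Step 3: Drawing.** Express each node's checks as a Boolean circuit of size $\mathrm{poly}(K)$ whose output must be $1$. Use binary gates and explicit fan-out gates. Draw all the circuits in a grid cube of side $b=\mathrm{poly}(K)$, giving each wire its own tracks. Wires are edge-disjoint paths, and each vertex holds either one gate or at most two passing wires. The relation at a vertex says that its gate is computed correctly, or that its wires keep their values.

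The terminal bit $a_{e,i}$ of layer $\ell$ leaves through the face in direction $e$. Its position depends only on $i$, $\ell$ and the axis of $e$, so neighboring blocks match. Each link bit is read on a designated edge of its wire, which divides the wire into two halves.

The *territory* of a node consists of the vertices used by its circuit, its terminal wires and its halves of link wires. A vertex lies in at most two territories. If no vertex of a territory is violated, that node's checks hold.

**Step 4: Relays.** Subdivide every edge of $\mathcal T$ by $N$ vertices, each requiring its two bits to be equal. Replace every old and new vertex by its block, and identify matching terminal edges. The blocks of the new vertices are called *relays*. The resulting tile system is $\mathrm{Protect}_K(\mathcal T)$.

**Decoding.** A block is *clean* if none of its vertices is violated. In a clean relay, the sum of the $w$ terminal bits is the same on both sides and in all layers (Lemma S.2). Call this sum its *value*. Given a labeling $\xi$, scan the relays of $e$ from a fixed end. Let $\mathrm{Dec}(\xi)_e$ be the value of the first clean one, or $0$ if there is none.

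The *zone* of a vertex $v$ of $\mathcal T$ consists of its block and all relays of its edges. For an energy $E$ and a fault set $D$ on $\mathrm{Protect}_K(\mathcal T)$, define
$$E^\uparrow(x)=\min\{E(\xi):\mathrm{Dec}(\xi)=x\},\qquad D^\uparrow=\{v:|\mathrm{zone}(v)\cap D|\ge K\}.$$

**Lemma 3.4.** *There is an integer constant $\kappa\ge2$ such that, for all $K\ge2$:*

1. *$\mathrm{Protect}_K$ multiplies the side length by at most $K^\kappa$.*
2. *If $E$ is $(D,K)$-faithful, then $E^\uparrow$ is $(D^\uparrow,K^\kappa)$-faithful.*
3. *If $D$ is $1/(4K^\kappa)$-sparse, then $D^\uparrow$ is $2^{-K}$-sparse.*

Faults thus become polynomially stronger but exponentially rarer. Iterating the construction proves Theorem 3.1.

## 4 Lower bounds for algorithms and networks

The randomized Exponential Time Hypothesis (ETH) states that 3-SAT with $s$ clauses has no bounded-error algorithm running in time $2^{o(s)}$; see [24]. The non-uniform ETH says the same of circuit size. Fix (N1) or (N2), with constant rational parameters as in Lemma 3.2. Plain Gaussian smoothing is a special case.

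**Theorem 4.1.** *Assume the randomized ETH. There is a constant $c$ such that no algorithm running in time*
$$2^{\varepsilon^{1-d}/\log^c(1/\varepsilon)}\,n^{O(1)}$$
*is a $(1-\varepsilon)$-approximation on the noisy copy of $X$ for all $\varepsilon$ and $X$. Here $n$ is the input size. This holds even if $X$ has bounded density and is also given to the algorithm.*

A learned solver is chosen after the input distribution is known. The next theorem allows for this.

**Theorem 4.2.** *Assume the non-uniform ETH. There is a constant $c$ such that, for arbitrarily small $\varepsilon$, some distribution $\mu$ on base sets of $\mathrm{poly}(1/\varepsilon)$ points has the following property. No Boolean circuit of size $2^{\varepsilon^{1-d}/\log^c(1/\varepsilon)}$ is a $(1-\varepsilon)$-approximation on the noisy copy of $X\sim\mu$.*

The forward pass of a finite-precision network is a Boolean circuit, however its weights were found. On these inputs NN-Baker makes only $\mathrm{poly}(1/\varepsilon)$ calls to its network. So for fixed $0<\sigma\le\sigma_0$, the cost of the local network in Theorem 2.2 is optimal up to logarithmic factors in the exponent.

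**Other graph optimization problems.** Take $d=2$ and use deletions only. Then both theorems apply to planar graphs of maximum degree three whose vertices are deleted independently at a small constant rate. Baker's running time $2^{O(1/\varepsilon)}n$ [2] therefore remains essentially optimal under percolation. Both theorems also hold for $(1+\varepsilon)$-approximate minimum vertex cover, by complementation, because their proofs use only the additive guarantee $\mathbf E[\mathsf{OPT}-|I|]\le\varepsilon\,\mathbf E|\tilde X|$.

## 5 Concluding remarks

Constant Gaussian noise makes a local solver of bounded size sufficient, with no overlaps. It does not make that solver cheap. Our lower bounds require the noise to be below a constant threshold, and their base sets are highly structured. They do not cover uniformly distributed points, for which a running time of $\mathrm{poly}(1/\varepsilon)\,n$ remains possible. They also do not cover continuous noise on vertex weights, which leaves no unaffected region in which to change a share.

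---

# Supplement: Missing proofs

## S.1 Proof of Theorem 2.1

It suffices to prove the bound with loss $O(\varepsilon)$ and then rescale $\varepsilon$. We dilate an optimal solution cell by cell, and find most of the dilated solution in a second smoothed instance.

Let $x_i$ be the base points, $Z_i$ their perturbations, and $\mathsf O=\mathbf E\,\mathsf{OPT}(Z)$. Put
$$\delta=\frac{\varepsilon^3\sigma^2}{16\sqrt d},\qquad s=\sqrt d+3,\qquad\rho_0=\frac{C_0}{\varepsilon},$$
where $C_0$ is a sufficiently large constant. For a unit lattice cube $Q$ with center $c_Q$ and $n_Q\ge1$ base points, let $\rho_Q=\sigma\sqrt{2\ln n_Q}$. Call $Q$ *crowded* if $\rho_Q\ge\rho_0$.

**Strays.** Let $\rho=\max(\rho_Q,\rho_0)$. A point with base in $Q$ is a *stray* if it moves by more than $\rho+1$. A standard Gaussian vector has norm above $u\ge1$ with probability $O(u^de^{-u^2/2})$. Also $n_Q\le e^{\rho^2/(2\sigma^2)}$. Writing $v=\rho/\sigma^2\ge\rho_0$, the expected number of strays from $Q$ is therefore $O(v^de^{-v})=O(\varepsilon)$.

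The number of nonempty cubes is $O(\mathsf O)$. Indeed, a constant fraction of them contain base points at pairwise distances above $4$, and each such point moves by at most $1$ with constant probability. Hence there are $O(\varepsilon\mathsf O)$ strays in expectation.

**The crowded region.** Define
$$W_a=\bigcup_{Q\text{ crowded}}\mathrm{ball}(c_Q,\rho_Q+a),\qquad V=\mathrm{vol}(W_{-s-1}).$$
Assign each $z\in\mathbb R^d$ to a crowded cube minimizing $\|z-c_Q\|-\rho_Q$, breaking ties in a fixed order. By the triangle inequality, the region assigned to $Q$ is star-shaped about $c_Q$. Within this region, $W_a$ coincides with $\mathrm{ball}(c_Q,\rho_Q+a)$. Scaling each region about its center gives
$$\mathrm{vol}(W_{s+1})\le\Big(1+\frac{2s+2}{\rho_0-s-1}\Big)^dV=(1+O(\varepsilon))V.\tag{1}$$
Unit balls centered in $W_s\setminus W_{-s}$ lie in $W_{s+1}\setminus W_{-s-1}$. So every independent set has $O(\varepsilon V)$ points in the shell $W_s\setminus W_{-s}$.

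Tile space by cubes of diameter $\delta$. Call one a *core pixel* if it meets $W_{-s+1/4}$. For each core pixel there is a crowded $Q$ whose base points are all within $\rho_Q-1$ of every point of the pixel. The expected number of perturbed points in the pixel is thus at least
$$\Omega(\delta^d)\,n_Q\,e^{-(\rho_Q-1)^2/(2\sigma^2)}\ge\Omega(\delta^d)\,e^{C_0/(2\varepsilon\sigma^2)}\ge\ln\frac1{\varepsilon\delta^d},$$
where the last step holds for large $C_0$. By independence, the pixel is empty with probability at most $\varepsilon\delta^d$. By (1) there are $O(V/\delta^d)$ core pixels, so $O(\varepsilon V)$ of them are empty in expectation.

The nonempty core pixels have expected total volume at least $V/2$. They are covered by the balls of radius $3$ around a maximum independent set. Hence $V=O(\mathsf O)$.

**The coupling.** Take an independent, uniformly shifted grid of side $4/\varepsilon$. Let $G$ be the set of points at distance at least $2$ from its walls. For $z\in G$ in the cell with center $o$, put
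$$\phi(z)=o+(1+2\delta)(z-o).$$
This map is injective and moves points by at most $h=\varepsilon^2\sigma^2/4$. Points of $G$ at distance above $2$ have images at distance above $2+4\delta$. Within a cell this follows by scaling. Points in different cells start at distance at least $4$.

Condition on the shift. Let $f_i$ be the density of $Z_i$, and let $A_i=G\cap\mathrm{ball}(x_i,\rho_0+1)$. For $z\in A_i$,
$$f_i(\phi(z))\ge e^{-\theta}f_i(z),\qquad\text{where }\theta=\frac{h(2\rho_0+3)}{2\sigma^2}=O(\varepsilon).$$
For each $i$, toss an independent coin with success probability $e^{-\theta}$. If it succeeds and $Z_i\in A_i$, set $Z_i'=\phi(Z_i)$. This case contributes the density $e^{-\theta}(1+2\delta)^{-d}f_i(z)\le f_i(\phi(z))$ at $\phi(z)$. In the remaining case we can therefore draw $Z'_i$ from the normalized leftover density, so that $Z'_i$ has density $f_i$. Doing this independently for all $i$ gives a set $Z'$ with the same law as $Z$.

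**Transferring a solution.** Let $Y$ be a maximum independent set of $Z$, chosen as a function of $Z$ alone. Discard its strays, its points in the shell, and its points outside $G$. Treat each remaining point $Z_i$ as follows.

- If $Z_i\in W_{-s}$, then $\phi(Z_i)$ lies in a core pixel. Select a point of $Z'$ in that pixel, if there is one. Different points of $Y$ use different pixels.
- If $Z_i\notin W_s$, its base cube is not crowded, since $Z_i$ is not a stray. Hence $Z_i\in A_i$. Select $Z_i'=\phi(Z_i)$ if its coin succeeds.

Each of the five kinds of loss has expectation $O(\varepsilon\mathsf O)$. Each selected point is within $\delta$ of the corresponding $\phi(Z_i)$, so the selected points have pairwise distances above $2+2\delta$. Thus $\mathbf E\,\alpha_{2+\delta}(Z')\ge(1-O(\varepsilon))\mathsf O$. ∎

## S.2 Proof of Theorem 2.2

The output is independent by construction. Step 1 discards any given point with probability at most $2d/r\le\varepsilon/2$. Points at distance above $2+\delta$ lie in pixels at distance above $2$. By Theorem 2.1, the expected output size is at least $(1-\varepsilon/2)^2\,\mathbf E\,\mathsf{OPT}(X^\sigma)$.

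Step 2 is a standard dynamic program. Cut the cell into slabs of width $3$. Pixels in different slabs can conflict only if the slabs are consecutive. By a volume bound, a feasible family has $O(r^{d-1})$ pixels in each slab. A cell has $(\varepsilon\sigma)^{-O(1)}$ pixels, so a sweep through the slabs has $(\varepsilon\sigma)^{-O(\varepsilon^{1-d})}$ states.

The transitions of the sweep are fixed, and the image only determines which states are allowed. The sweep is therefore a Boolean circuit of the stated size. Each Boolean gate can be implemented by $O(1)$ ReLU units. At most $n$ cells are nonempty. ∎

## S.3 Proof of Lemma 3.3

**Sites and claims.** Fix positive dyadic constants $\tau\le1/(100d)$ and $\eta<\tau/(8\sqrt d)$. An *option* at a *site* $z\in\mathbb Z^d$ is a point
$$(2+3\tau/2)z+\tau u,\qquad u\in\{-1,0,1\}^d.$$
It *claims* the lattice edge from $z$ to $z\pm e_i$ if $u_i=\pm1$.

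Options at the same site are within $2\tau\sqrt d$ of each other. Options at adjacent sites are at distance at most $2-\tau/4$ if both claim the edge between the sites. All other pairs are at distance at least $2+\tau/2$. Consequently, representatives conflict exactly when their options do. A point represents at most one option.

We use three kinds of sites.

- A *wire site* has two options, each claiming one of its two wire edges.
- A *clause site* has one option for each of its at most three wires, claiming only that wire.
- A *variable site* has two options, each claiming the wires of the literals that it makes false. The offsets $-e_1$ and $e_1+e_2$ allow one occurrence of one sign and two of the other.

If all sites of a wire are occupied, a claim at one end propagates to the other end. So all sites of a drawn formula can be occupied exactly when its variable sites give a satisfying assignment. Any formula of constant size can be drawn this way in constant space. For this, use auxiliary variables to shorten clauses, the crossover of [25] to remove crossings, and cycles of implications to limit occurrences. In the plane, the intersection graph is planar with maximum degree at most three.

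**Boxes.** Replace each vertex $v$ by a box of sites of constant size. For each edge $e$, choose two lattice edges between the corresponding boxes. These are the *ports* $(e,0)$ and $(e,1)$.

The formula of box $v$ has variables $x_e,\pi_{e,0},\pi_{e,1}$ for $e\ni v$, and a switch $g$. A wire from $\pi_{e,\beta}$ forces a claim on port $(e,\beta)$ when that variable is true. The formula requires the following whenever $g$ is true:

- $(x_e)_{e\ni v}\in R_v$;
- if $v$ has even coordinate sum, $\pi_{e,\beta}$ is true exactly when $\beta=x_e$;
- if $v$ has odd coordinate sum, $\pi_{e,\beta}$ is true exactly when $\beta\ne x_e$.

Finally, add the unit clause $(g)$. Let $X$ be the set of all options.

A box is *full* in an independent set if the set contains a representative at each of its sites. A full box reads a tuple of $R_v$. Adjacent full boxes agree on their common edge, since otherwise they would claim the same port.

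Each tuple of $R_v$ has a *canonical* full placement that claims only the required ports. There is also an *off* placement, with $g$ and all $\pi_{e,\beta}$ false. It misses only the site of the unit clause and claims no port.

**The energy.** Say that $I$ *fits* $x$ if every full box reads the bits of $x$. Let $x_I$ take the bits read by full boxes, and $0$ elsewhere. Define
$$E(x)=-\max\{|I|:I\subseteq\tilde X\text{ is independent and fits }x\}.$$
Both inequalities of the lemma are immediate. After flipping an edge, we restore the fit by removing at most one point from each of its two boxes. This gives (E1) with $K=2$.

Call a box *disturbed* if a cube of $B$ comes within distance $3$ of it. Let $D$ consist of the vertices with disturbed boxes and their neighbors. Membership of a vertex in $D$ is determined by $O(1)$ nearby cubes. For a suitable constant $C$, every vertex set $S$ has at least $|S|/C$ vertices for which these sets of at most $C$ cubes are disjoint. A union bound shows that $D$ is $(Cp)^{1/C}$-sparse.

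For (E2), let $I$ attain $E(x)$. The touched boxes and their neighbors are undisturbed. All their options therefore have representatives, and these can conflict only with other representatives. In each of these boxes, replace $I$ by the canonical placement for $x$ if the box is full, and by the off placement otherwise. This creates no new port claims and does not decrease $|I|$.

Now give each touched box its canonical placement for $y$. All its neighbors are off or canonical for $y$, so the result is independent. It also fits $y$. Each touched vertex violated by $x$ had an off box, which has now gained a point. This proves (E2). ∎

## S.4 Proof of Lemma 3.4

We first extend (E2) to arbitrary changes.

**Lemma S.1.** *Let $E$ be $(D,K)$-faithful, and let $U$ contain all vertices touched by $x\to y$. Let $U_0$ be the set of vertices of $U$ that are faulty or violated by $y$. Then*
$$E(y)\le E(x)-\#\{v\in U\text{ violated by }x\}+K'|U_0|.$$

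*Proof.* First set the edges incident to $U_0$ to their values in $y$. By (E1), this costs at most $2dK|U_0|$. The remaining change touches only vertices of $U\setminus U_0$, so (E2) applies. It gains one for every vertex of $U$ that is violated by $x$ and is neither in $U_0$ nor adjacent to it. The last condition excludes at most $(2d+1)|U_0|$ vertices. ∎

Next consider a labeled block. A vertex is *marked* if it is violated or faulty. A column is marked if one of its territories contains a marked vertex. Party $i$ is *honest* if its column and the columns of all committees containing it are unmarked. A layer is *intact* if its territories contain no violated vertex.

Each marked vertex makes at most $4d$ parties dishonest. Each violated vertex spoils at most two layers. The *values* of a layer are the sums $\sum_i a_{e,i}$, one for each edge $e$.

**Lemma S.2.** *A block for $R$ has the following properties.*

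*(a) The values of an intact layer form a tuple of $R$. In a clean block, all layers have the same terminal bits.*

*(b) Terminal bits that agree across layers and have values in $R$ extend to a clean labeling of the block.*

*(c) Suppose an intact layer has values $x$, and let $y\in R$. For each $e$ with $x_e\ne y_e$, choose an honest party $i(e)$ and flip the terminal bit $a_{e,i(e)}$ in every layer. Then the inner edges of the block can be changed so that every touched vertex of the block was unmarked before and is satisfied afterwards.*

*Proof.* Summing the parity checks of an intact layer gives $P(\sum_i a_i)=0$. The vertical links give the second part of (a).

In a connected graph, any prescribed node parities with sum zero can be realized by bits on the edges: eliminate the leaves of a spanning tree one at a time. Applying this to the bits $r_{S,i}$ gives a valid state of the sharing network. Copy it to every layer, fill in the vertical links and evaluate the circuits. This proves (b).

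For (c), let $H$ be the set of chosen parties, and work first in the intact layer. Update $a_{S,i}$ for $i\in H$. Only parity checks of committees meeting $H$ can now fail. An even number of them fail, since $P(x)=P(y)=0$. The links $(S,i)$ with $i\in H$ form a connected graph on $H$ and these committees, since any two parties share a committee. So all checks can be restored by changing bits $r_{S,i}$ with $i\in H$.

Every node that sees a change belongs to an unmarked column, whose $m$ nodes had identical states. Make the same change in every layer, and update the vertical links of these columns. Their checks still hold, and no other node sees a change.

Finally, re-evaluate the circuits of these columns. This touches only their territories, which contain no marked vertex. If another node's wire crosses one of these territories, it passed through the crossing correctly before and is unchanged. Hence all touched vertices are satisfied. ∎

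We now prove Lemma 3.4. A zone has at most $M=(2dN+1)b^d$ vertices. All parameters are polynomial in $K$, so we can fix $\kappa$ with $2dMK\le K^\kappa$ for every $K\ge2$.

**Size.** The side length grows by a factor of at most $(N+1)b\le K^\kappa$.

**Sparsity.** The grid is bipartite. So every set $S$ of vertices of $\mathcal T$ contains at least $|S|/2$ pairwise nonadjacent vertices, and their zones are disjoint. Let $p=1/(4K^\kappa)$. A union bound over the choices of $K$ faults in each of these zones gives
$$\Pr[S\subseteq D^\uparrow]\le(Mp)^{K|S|/2}\le2^{-K|S|}.$$

**Property (E1).** By Lemma S.2(b), we can relabel all relays of an edge $e$ cleanly with either value. This changes at most $2dM$ edges and touches no relay of another edge. Thus $\mathrm{Dec}$ is onto, and flipping $x_e$ changes $E^\uparrow$ by at most $2dMK\le K^\kappa$.

**Property (E2).** Let $A$ be the set of vertices touched by $x\to y$. Assume that no vertex of $A$ is in $D^\uparrow$ or violated by $y$. Choose $\xi$ with $\mathrm{Dec}(\xi)=x$ and $E(\xi)=E^\uparrow(x)$. We construct a labeling $\xi'$ that decodes to $y$.

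*1. Every edge $e$ incident to $A$ has a clean relay under $\xi$.* Otherwise $x_e=0$, and the relays of $e$ contain at least $N$ violated vertices. Relabel them cleanly with all terminal bits zero. The decoded labeling is still $x$.

Apply Lemma S.1, with $U$ consisting of these relays and the at most $2wm$ adjacent vertices in the two end blocks. The relays lie in the zone of a vertex of $A$, so they contain fewer than $K$ faults. Thus $|U_0|\le2wm+K$. The energy drops by at least $N-K'(2wm+K)=1$, contradicting the choice of $\xi$.

*2. Light and heavy stars.* Call the first clean relay of each such edge its *cut*. Its value is $x_e$. The *star* of $v\in A$ consists of the block of $v$ and the relays strictly between that block and the cuts of its edges. Stars are disjoint. A star is *heavy* if it contains at least $t$ violated vertices, and *light* otherwise.

Since $m=2t$, a light star has a layer that is intact in all its blocks. By Lemma S.2(a), this layer carries each value $x_e$ from the cut to the block of $v$. Hence $x$ satisfies $v$. So if $h$ is the number of heavy stars, then
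$$h\ge\#\{v\in A\text{ violated by }x\}.\tag{2}$$

*3. Changing the light stars and cuts.* Let $e$ be an edge with $x_e\ne y_e$. Both its endpoints are in $A$. Consider its cut together with those of its two endpoint stars that are light. These blocks contain fewer than $2t+2K\le4t$ marked vertices. Since $w=16dt$, some party $i(e)$ is honest in all of them.

Flip the share of party $i(e)$ in every layer, on both sides of the cut and along the parts of $e$ that lie in light stars. Do this for all changed edges at once. Complete the change inside each cut and each block of a light star by Lemma S.2(c). In these blocks, every touched vertex was unmarked and remains satisfied. In particular, every cut is still clean and now has value $y_e$.

*4. Rebuilding the heavy stars.* In the heavy star of $v$, copy the terminal bits facing it at each cut along the relays to the block of $v$. These bits agree across layers, and their values satisfy $R_v$ because $y$ does. By Lemma S.2(b), the whole star can be relabeled cleanly with these terminals. Call the resulting labeling $\xi'$.

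*5. Decoding.* Consider an edge $e$ incident to $A$. The relays preceding its cut all lie on one side of the cut. If they belong to a heavy star, they are now clean with value $y_e$. Otherwise their violated vertices were not touched, so the cut is still the first clean relay. In both cases $e$ decodes to $y_e$. The relays of all other edges are untouched. Hence $\mathrm{Dec}(\xi')=y$.

*6. Comparing energies.* Apply Lemma S.1 to $\xi\to\xi'$, with $U$ the union of the touched vertices and the heavy stars. The labeling $\xi'$ satisfies all of $U$. All faults in $U$ lie in heavy stars, so $|U_0|\le Kh$. The labeling $\xi$ violates at least $th$ vertices of $U$. Therefore
$$E^\uparrow(y)\le E(\xi')\le E(\xi)-th+K'Kh=E^\uparrow(x)-h.$$
Together with (2), this is (E2). ∎

## S.5 Proof of Theorem 3.1

Fix an integer $K_0\ge2$ such that $2^{-K}\le1/(4K^{\kappa^2})$ for all $K\ge K_0$. Put $K_{j+1}=K_j^\kappa$. Let $J\ge1$ be least such that $K_{J-1}\ge(d+1)\log_2L$. Define
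$$\mathcal T_J=\mathcal T,\qquad\mathcal T_j=\mathrm{Protect}_{K_j}(\mathcal T_{j+1})\quad(j=J-1,\dots,0).$$
The side length grows by a factor of at most $K_1\cdots K_J\le K_J^2=\mathrm{polylog}\,L$. Let $X$ be the set given by Lemma 3.3 for $\mathcal T_0$. To decode $I$, compute $x_I$ and apply the $J$ maps $\mathrm{Dec}$ in turn.

Choose $p_*$ so that $(Cp_*)^{1/C}\le1/(4K_0^\kappa)$. Let $E_0,D_0$ be given by Lemma 3.3, and set $E_{j+1}=E_j^\uparrow$ and $D_{j+1}=D_j^\uparrow$. By Lemma 3.4 and induction, $E_j$ is $(D_j,K_j)$-faithful and $D_{j+1}$ is $2^{-K_j}$-sparse. The induction continues because $2^{-K_j}\le1/(4K_{j+1}^\kappa)$. In particular,
$$\Pr[D_J\ne\emptyset]\le L^d2^{-K_{J-1}}\le1/L.$$

Suppose that $D_J=\emptyset$, and let $y$ satisfy $\mathcal T$. The change $x(I)\to y$ touches every vertex violated by $x(I)$. By (E2) and the definitions of the energies,
$$-\mathsf{OPT}(\tilde X)\le E_J(y)\le E_J(x(I))-\mathrm{viol}(x(I))\le-|I|-\mathrm{viol}(x(I)).$$
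This holds for all independent sets $I$ at once. ∎

## S.6 Proof of Lemma 3.2

Let $B_1$ be the set of unit cubes containing an unrepresented point of $X$. Let $B_2$ be the set of unit cubes containing a point of $\tilde X$ that represents nothing. If both sets are $p$-sparse, their union is $2\sqrt p$-sparse. To see this, sum over the $2^{|S|}$ ways to split a set $S$ between them, and bound the probability for the larger part. It therefore suffices to make each of them sufficiently sparse.

Let $q\le1/2$ bound $q_1$, $q_2$ and the probability that a displacement leaves $[-\eta,\eta)^d$. Any $j$ given points of $X$ are all unrepresented with probability at most $(2q)^j$ under (N1). Under (N2) this probability is at most
$$\big(1-j/(2|X|)\big)^{\lambda|X|}\le e^{-\lambda j/2}.$$
Since $X$ has bounded density, $B_1$ is $O(q+e^{-\lambda/2})$-sparse.

For any fixed displacement, only $O(1)$ points of $X$ land in a given cube. So the expected number of points in that cube that represent nothing is $O(\lambda q)$. Distinct cubes require distinct points, and the points are generated independently. Hence $B_2$ is $O(\lambda q)$-sparse.

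Choose $\lambda$ large, and then choose $q_0$ and $\sigma_0$ small. ∎

## S.7 Proofs of Theorems 4.1 and 4.2

We use two known results.

**Short PCPs** ([26], with the standard occurrence reduction [27]). There is a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas $\psi$ with $s$ clauses to formulas $\varphi$ with $k$ clauses, where $s\le k\le s\,\mathrm{polylog}\,s$. Clauses of $\varphi$ have at most three literals, and variables occur at most three times. If $\psi$ is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\gamma k$ clauses. By taking disjoint copies and padding, we may assume that $k$ depends only on $s$.

**Grid wiring** ([28]; see [6, Theorem 4 and Lemma 5] for this form). A bipartite graph with $O(k)$ vertices and maximum degree three can be drawn in polynomial time in $[L]^d$, with $L=\Theta(k^{1/(d-1)})$. Its vertices go to distinct grid vertices, and its edges go to edge-disjoint paths.

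Draw the incidence graph of $\varphi$ in this way. Require that bits are preserved along paths, that the paths at a variable agree, and that the paths at a clause satisfy it. This defines a tile system $\mathcal T$, which is satisfiable if $\psi$ is.

Each grid vertex meets $O(1)$ paths. So a labeling with $j$ violations yields an assignment with $O(j)$ violated clauses. If $\psi$ is unsatisfiable, every labeling therefore has at least $\gamma'k$ violations, for a constant $\gamma'>0$.

Apply Theorem 3.1 and then the noise. We have $\mathbf E|\tilde X|\le\Lambda$ for a bound $\Lambda=L^d\,\mathrm{polylog}\,L$ depending only on $s$. Set $\varepsilon=\gamma'k/(10\Lambda)$. Then
$$\varepsilon^{1-d}\le s\,\mathrm{polylog}\,s,\qquad\log(1/\varepsilon)=\Theta(\log s).$$
Thus $\varepsilon^{1-d}/\log^c(1/\varepsilon)=o(s)$ for a sufficiently large constant $c$.

**Algorithms.** Run the supposed approximation algorithm on $\tilde X$ and decode its output $I$. Accept if $\mathrm{viol}(x(I))<\gamma'k$. An unsatisfiable $\psi$ is never accepted. If $\psi$ is satisfiable, then
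$$\mathbf E[\mathsf{OPT}(\tilde X)-|I|]\le\varepsilon\Lambda=\gamma'k/10.$$
By Markov's inequality, Lemma 3.2 and Theorem 3.1, we accept with probability at least $0.9-1/L$.

With probability $1-o(1)$ the input has $\mathrm{poly}(s)$ points, and we reject if it does not. The algorithm and decoder then read only $2^{o(s)}$ digits. These digits can be sampled in time $2^{o(s)}$ with total variation error $o(1)$. We have decided 3-SAT in randomized time $2^{o(s)}$, which proves Theorem 4.1.

**Networks.** Suppose that Theorem 4.2 fails. For large $s$, let $F$ be any nonempty set of satisfiable formulas with $s$ clauses. Let $\mu$ be the law of $X$ for a uniformly random $\psi\in F$. Some circuit of size $2^{o(s)}$ is then a $(1-\varepsilon)$-approximation for $\mu$.

The argument above, averaged over $\psi$, gives acceptance probability at least $1/2$. So we can fix the sampler's random bits in such a way that at least half of $F$ is accepted. This gives a circuit of size $2^{o(s)}$ that accepts no unsatisfiable formula.

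Start with all $2^{O(s\log s)}$ satisfiable formulas, remove the accepted ones, and repeat. After $O(s\log s)$ rounds none remain. The disjunction of the resulting circuits decides 3-SAT and has size $2^{o(s)}$. This contradicts the non-uniform ETH and proves Theorem 4.2. ∎
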